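# The Cost of Learning the Social Optimum in Linear–Quadratic Dynamic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Vasileiou, Xie and Zhang learn affine incentives that steer a linear–quadratic dynamic game toward the minimizer of a known social cost. We study the limits of their framework when the social cost is the sum of the agents' private costs. We assume at least two agents, each able to control the state, Gaussian observation noise, bounded deterministic initial states, and a known ball of well-posed games. On every such ball, the minimax expected regret over $H$ seasons has order $\sqrt H$.

Knowing the agents' effort costs changes the answer. Let $n$ and $m$ be the state and action dimensions. For a fixed initial state, seasons of length at least $3n+1$ and generic data, the regret has order $\log H$ if there are two agents or $n<4m$, and order $\sqrt H$ otherwise. We leave undecided only the case of three agents with $3m<n\le(9m-3)/2$, which does not occur for scalar actions. With known effort costs and the same restrictions, we also find exactly when the original model permits preference learning at the parametric rate with logarithmic regret.

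## I. Introduction

A regulator who prices pollution usually wants to minimize the total of everyone's damage and abatement costs. When these costs are private, two things must be learned: which prices produce a given outcome, and which outcome is best.

Zhang et al. [1] address the first question for linear–quadratic (LQ) dynamic games. Their planner knows the social cost, probes the agents with decaying random incentives, and obtains cumulative regret $O(H^{2n/(2n+1)}\log\log H)$ almost surely. Since their estimator recovers all preferences, it is natural to ask what the second question costs, and whether probing is needed.

The answer depends on what agents reveal while they follow the socially optimal trajectory. A price reveals an agent's marginal cost of its own action, whereas welfare also depends on what the others' actions cost that agent. In a dynamic game these quantities are linked, because one time-invariant state cost generates both. We determine how much this link gives the planner.

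Under Assumptions 1–3 below, our contributions are as follows.

1. We prove that the minimax welfare regret has order $\sqrt H$ when all preferences are private (Theorem 2). The lower bound is explicit, holds in arbitrarily small neighborhoods, and survives any bounded deterministic variation of the initial state.
2. For known effort costs, a fixed initial state, long seasons and generic data, we locate the transition between $\log H$ and $\sqrt H$ (Theorems 1 and 3). Two agents admit logarithmic regret in every dimension. Four or more admit it exactly when $n<4m$. Three agents follow the latter rule outside one range that we leave open.
3. For the known social cost of [1], we find the optimal trade-off between estimation error and regret at a fixed initial state (Theorem 4). In the setting of item 2, the trade-off disappears exactly when $n\le\min\{Lm,4m-1\}$, where $L$ is the number of agents.

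Our bounds are in expectation over a known parameter ball. Those of [1] hold almost surely and need no such ball.

### A. Related Work

**Adaptive Incentive Design.** Ratliff and Fiez [2] combine preference estimation with incentive updates. For static games with a known target, Vasileiou et al. [3] bound a squared social-cost regret by $O(\sqrt H\log H)$. Logarithmic regret is known for demand response with quadratic costs [4]. It is also known for one myopic follower whose scalar type enters the leader's cost [5]. Cui et al. [6] learn optimal congestion taxes from observed costs. Our planner observes only noisy behavior and must infer the costs that agents impose on each other.

**Regret Lower Bounds.** Logarithmic regret for a known target goes back to Lai and Robbins [7]. Uninformative optimal decisions force square-root regret in dynamic pricing [8], [9] and adaptive LQ control [10], [11], and partial knowledge of the model can restore logarithmic regret [12]. We borrow this principle, along with the van Trees inequality in the form of Gill and Levit [13]. Our contribution is to find the uninformative directions of LQ games and to decide when they affect welfare.

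**Inverse Optimal Control.** Identifiability of finite-horizon LQ costs is studied in [14], [15], and rank conditions on an observed trajectory are given in [16]. Theorem 1 decides such a rank condition from the dimensions alone. To our knowledge, the threshold $n<4m$ and the two-agent exception are new.

### B. Notations

We write $\|z\|_W^2=z^\top Wz$, and $a_H\asymp b_H$ if the ratio is eventually bounded above and below by positive constants. Constants $c,C>0$ may depend on the model and the parameter ball, but not on the season, the policy or the true parameter.

Sections II and III give the model and the problem. Sections IV and V state the results, which are proved in Section VI and the appendices. Section VII gives an example and Section VIII concludes.

## II. Preliminaries: Incentivized LQ Dynamic Games

We use the game of [1]. In season $h$, the state $x(t)\in\mathbb R^n$ and the actions $u_i(t)\in\mathbb R^m$ satisfy
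$$x(t+1)=Ax(t)+\sum_{i=1}^LB_iu_i(t),\qquad x(0)=\xi_h .$$
Agent $i$ has the cost
$$c_i=\sum_{t=0}^{T-1}\big[(x(t)-x_i^d)^\top Q_i(x(t)-x_i^d)+u_i(t)^\top R_iu_i(t)\big].$$
Put $q_i=Q_ix_i^d$ and $\theta=(R_i,Q_i,q_i)_{i=1}^L$.

Stack the times $0,\dots,T-1$, and let $U=(u_1,\dots,u_L)$. The state trajectory is $X=\bar A\xi_h+\Gamma U$, where $\bar A$ stacks the powers of $A$ and $\Gamma=[\Gamma_1,\dots,\Gamma_L]$. Block $(\tau,t)$ of $\Gamma_i$ is $A^{\tau-1-t}B_i$ for $\tau>t$, and zero otherwise. Half the gradient of $c_i$ in $u_i$ is
$$(I_T\otimes R_i)u_i+\Gamma_i^\top\big((I_T\otimes Q_i)X-\mathbf 1_T\otimes q_i\big).$$
Stacking these vectors over the agents defines
$$F_h(\theta;U)=M(\theta)U+\eta_h(\theta).$$
This expression is linear in $\theta$. We also apply it to parameter differences, whose matrices are symmetric but need not be definite.

An affine incentive adds to $c_i$ a payment whose gradient in $u_i$ is a constant $-2y_{i,h}$. Every vector $y_h=(y_{i,h})_i$ can be obtained by pricing actions. Each cost is strictly convex in the agent's own action, so the open-loop Nash equilibrium is given by
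$$F_h(\theta;U_h)=y_h,\qquad U_h=K(\theta)\big(y_h-\eta_h(\theta)\big),\qquad K=M^{-1}.\tag{1}$$

## III. Problem Formulation: Learning the Social Optimum

The planner knows $A$, the $B_i$ and $\xi_h$. It chooses $y_h$ from past observations, possibly at random, and then observes $Z_h=(X_h,U_h)+\epsilon_h$.

**Assumption 1.** There are $L\ge2$ agents, every $(A,B_i)$ is controllable, $A$ is nonsingular, and $T\ge n+2$.

**Assumption 2.** The $\epsilon_h$ are independent $N(0,\sigma^2I)$ vectors with $\sigma>0$. The sequence $\{\xi_h\}$ is deterministic and bounded.

**Assumption 3.** The parameter lies in a known closed ball $\Theta$ of positive radius, on which $R_i\succ0$, $Q_i\succ0$ and $M(\theta)$ is nonsingular. The ball is taken either in the whole parameter space (*fully private preferences*) or in an affine subspace on which the $R_i$ are fixed (*known effort costs*).

We consider two social costs $\Phi$.

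- The *prescribed cost* of [1] has known action weights $R_i^*\succ0$, state weight $Q^*\succeq0$ and target $x^{d*}$. Set $\theta^s=(R_i^*,Q^*,Q^*x^{d*})_{i=1}^L$.
- The *welfare cost* is $\Phi=\sum_ic_i$. Set $\theta^s=\theta^+$, where $\theta\mapsto\theta^+$ is the linear map
$$\theta^+=\Big(R_i,\ \sum_jQ_j,\ \sum_jq_j\Big)_{i=1}^L .$$

In both cases $\frac12\nabla_U\Phi=F_h(\theta^s;U)$. Hence the social optimum $U_h^*=U_h^*(\theta)$ satisfies
$$F_h(\theta^s;U_h^*)=0,\qquad \Phi(U)-\Phi(U_h^*)=\|U-U_h^*\|_W^2,\qquad W=M(\theta^s)\succ0.\tag{2}$$

**Problem 1.** With $e_h=U_h-U_h^*$, define
$$\mathrm{Reg}(H)=\sup_{\theta\in\Theta}\mathbb E_\theta\sum_{h=1}^H\|e_h\|_W^2 .$$
Find the order of $\mathcal M(H)$, the infimum of $\mathrm{Reg}(H)$ over all policies.

As in [1], we also want the average net payment $\mathcal B(H)$ over $H$ seasons to vanish. Our lower bounds impose no budget requirement.

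The next lemma shows that unrestricted probing identifies $\theta$.

**Lemma 1.** Under Assumption 1, $\|\Delta\|\le C(\|M(\Delta)\|+\|\eta(\Delta)\|)$ for every parameter difference $\Delta$, uniformly over bounded initial states.

## IV. What Coordinated Play Reveals

By (1), the incentive that implements $U_h^*$ under $\theta$ also implements it under $\theta+\Delta$ exactly when $F_h(\Delta;U_h^*)=0$. One such direction always exists. Let $\bar R=\operatorname{diag}\{I_T\otimes R_i\}$.

**Lemma 2.** For the welfare cost, the direction $v=\theta^+$ satisfies
$$F_h(v;U_h^*)=0,\qquad F_h(v^+;U_h^*)=-(L-1)\bar RU_h^*.$$

*Proof.* The first identity is (2). The second follows from $v^+=L\theta^+-(L-1)(R_i,0,0)_{i=1}^L$. ∎

Moving along $\theta^+$ makes each agent behave as if a multiple of the social cost were added to its own. This cannot be detected at the social optimum, whatever the initial state. It nevertheless moves that optimum, because the welfare sum counts the added state cost $L$ times and each added effort cost once.

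Known effort costs exclude this direction. To find the directions that remain, fix $\xi_h=\xi$ and drop the index $h$. Write $(R_i,Q,q)_i$ for the entries of $\theta^s$, and $X^*$ for the optimal state trajectory. For symmetric $D\in\mathbb R^{n\times n}$ and $d\in\mathbb R^n$, put
$$\mathcal T_i(D,d)=\Gamma_i^\top\big((I_T\otimes D)X^*-\mathbf 1_T\otimes d\big).$$

**Definition 1.** The *blind space* of agent $i$ is $\mathcal N_i=\ker\mathcal T_i$. The optimum is *revealing* if $\mathcal N_1=\dots=\mathcal N_L$.

For $\Delta=(0,D_i,d_i)_i$ we have
$$F(\Delta;U^*)=\big(\mathcal T_i(D_i,d_i)\big)_i,\qquad F(\Delta^+;U^*)=\Big(\sum_j\mathcal T_i(D_j,d_j)\Big)_i.\tag{3}$$
Thus the optimum is revealing exactly when no undetectable change of preferences moves it.

The maps $\mathcal T_i$ depend rationally on the *data* $(A,B_1,\dots,B_L,R_1,\dots,R_L,Q,q,\xi)$. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the data that depends only on $(n,m,L,T)$.

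**Theorem 1.** Let $L\ge2$ and $T\ge3n+1$. The following hold for generic data.

(i) If $n\le\min\{Lm,4m-1\}$, every blind space is zero. Otherwise every blind space is nonzero.

(ii) Exclude the range
$$L=3,\qquad 3m<n\le(9m-3)/2.\tag{4}$$
Then the optimum is revealing if and only if $L=2$ or $n<4m$.

With two agents and $n>2m$, the planner therefore cannot identify either agent from optimal play. It still sees everything that matters for welfare.

From now on, "generic" also requires that each $\mathcal T_i$, and the stacked map $(\mathcal T_i)_i$, has its largest possible rank. Whether a generic optimum is revealing then depends only on $(n,m,L,T)$, including in the range (4).

**Assumption 4.** The initial state is fixed, $T\ge3n+1$, and the data are generic for every $\theta\in\Theta$.

The last condition holds on every sufficiently small ball whose center has generic data.

## V. Adaptive Incentive Design

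One algorithm, with different probing lengths $N_j$, gives all our upper bounds. Let $\tilde U_h$ be the action part of $Z_h$.

**Algorithm 1.** Choose $\hat\theta_1\in\Theta$. In epoch $j=1,2,\dots$:

1. For $N_j$ seasons, probe with vectors $y_h$ whose entries are independent uniform signs. Averaging over these seasons, define
$$a_j(\vartheta)=\big\|\operatorname{avg}(\tilde U_hy_h^\top)-K(\vartheta)\big\|+\big\|\operatorname{avg}\big(\tilde U_h+K(\vartheta)\eta_h(\vartheta)\big)\big\|.$$
2. For $2^j$ seasons, coordinate with $y_h=F_h(\hat\theta_j;U_h^*(\hat\theta_j))$. Averaging over these seasons, define
$$b_j(\vartheta)=\big\|\operatorname{avg}\big(\tilde U_h-K(\vartheta)(y_h-\eta_h(\vartheta))\big)\big\|.$$
3. Let $\hat\theta_{j+1}$ be a measurable minimizer of $N_j^{1/2}a_j+2^{j/2}b_j$ over $\Theta$.

Throughout the epoch, agent $i$ pays $-2y_{i,h}^\top(u_i-u_{i,h}^*(\hat\theta_j))$. We make no claim about the computational cost of step 3.

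Let $G=I+\Gamma^\top\Gamma$.

**Theorem 2.** Suppose Assumptions 1–3 hold, with the welfare cost and fully private preferences. Then $\mathcal M(H)\asymp\sqrt H$. Moreover,
$$\mathcal M(H)\ \ge\ \frac{\sigma(L-1)}{\|G^{1/2}KW^{1/2}\|}\Big(\sum_{h=1}^H\|\bar RU_h^*\|_{W^{-1}}^2\Big)^{1/2}-o(\sqrt H),\tag{5}$$
where the right side may be evaluated at any interior point of $\Theta$. Algorithm 1 with $N_j=\lceil2^{j/2}\rceil$ attains the order $\sqrt H$, with $\mathbb E|\mathcal B(H)|\to0$.

**Theorem 3.** Suppose Assumptions 1–4 hold, with the welfare cost and known effort costs. Then $\mathcal M(H)\asymp\log H$ if the optimum is revealing, and $\mathcal M(H)\asymp\sqrt H$ otherwise. In particular, outside the range (4),
$$\mathcal M(H)\asymp\begin{cases}\log H,&L=2\ \text{ or }\ n<4m,\\ \sqrt H,&L\ge3\ \text{ and }\ n\ge4m.\end{cases}$$
Algorithm 1 attains each order with $\mathbb E|\mathcal B(H)|\to0$.

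The blind directions also limit how far the guarantees of [1] can be improved together. For an estimate $\hat\theta$ based on $H$ seasons, let $\mathrm{Err}(H)=\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\theta-\theta\|^2$.

**Theorem 4.** Suppose Assumptions 1–3 hold, with a prescribed cost.

(i) With fully private preferences, every policy of finite regret and every estimator satisfy
$$\mathrm{Err}(H)\,\big(1+\mathrm{Reg}(H)\big)\ge c.\tag{6}$$

(ii) With known effort costs and Assumption 4, (6) holds if $n>\min\{Lm,4m-1\}$. Otherwise Algorithm 1 attains $\mathrm{Err}(H)=O(1/H)$ and $\mathrm{Reg}(H)=O(\log H)$ together.

(iii) For a fixed initial state and any $\alpha\in(0,1]$, Algorithm 1 attains $\mathrm{Reg}(H)=O(H^\alpha)$ and $\mathrm{Err}(H)=O(H^{-\alpha})$.

**Remark 1.** In [1], probing at scale $h^{-\gamma}$ contributes $H^{1-2\gamma}$ to the regret bound and gives squared error $O(H^{-1+4n\gamma}\log\log H)$. For a fixed initial state and in the mean-square sense, Theorem 4 shows that $4n\gamma$ can be replaced by $2\gamma$, and by nothing smaller.

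## VI. Proof of Main Results

### A. Proof of Theorem 1

We first remove the trajectory from the problem. Let $B=[B_1,\dots,B_L]$ and $S=\sum_iB_iR_i^{-1}B_i^\top$. Let $\mathcal Y_i$ be the space of pairs $(Y_1,Y_2)$ of $n\times n$ matrices such that
$$D:=Y_1-A^\top Y_1A+Y_2Q\ \text{ is symmetric},\tag{7}$$
$$A^\top Y_1S=A^\top Y_2-Y_2A^\top,\tag{8}$$
$$B_i^\top Y_1=B_i^\top Y_2=0.\tag{9}$$

**Lemma 3.** For $T\ge3n+1$ and generic data, there is an injective linear map on the solutions of (7)–(8) that sends $\mathcal Y_i$ onto $\mathcal N_i$ for every $i$.

Every $\mathcal Y_i$ contains
$$\mathcal Y_0=\{(P,0):P=P^\top,\ PB=0\}.$$
Generically $B$ has rank $r=\min\{n,Lm\}$, so that $\dim\mathcal Y_0=\binom{n-r+1}2$.

**Lemma 4.** The following hold for generic data.

(a) $\bigcap_{i=1}^L\mathcal Y_i=\mathcal Y_0$.

(b) If $L=2$, then $\mathcal Y_1=\mathcal Y_2=\mathcal Y_0$.

(c) If $n\le\min\{Lm,4m-1\}$, then every $\mathcal Y_i$ is zero.

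Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Condition (9) leaves at least $2n(n-m)$ free variables. Conditions (7) and (8) impose $\binom n2+n^2$ equations. Hence
$$\dim\mathcal Y_i\ge\binom{n+1}2-2mn=\frac{n(n+1-4m)}2.\tag{10}$$
This is positive when $n\ge4m$. Also $\mathcal Y_0\ne0$ when $n>Lm$. With Lemmas 3 and 4(c), this proves (i).

For (ii), Lemma 4(b) settles $L=2$. Let $L\ge3$ and exclude (4). If $n<4m$, then $n\le Lm$. This is immediate for $L\ge4$, and for $L=3$ it follows from $4m-1\le(9m-3)/2$. So all blind spaces are zero and the optimum is revealing.

Now let $n\ge4m$. By Lemma 4(a), it suffices to show that $\mathcal Y_i\ne\mathcal Y_0$. From (10),
$$\dim\mathcal Y_i-\dim\mathcal Y_0\ge nr-\binom r2-2mn.$$
The right side is nondecreasing in $r\le n$. If $L\ge4$, then $r\ge4m$, and it is at least $2m(n-4m+1)>0$. If $L=3$, then $r=3m$, and it equals $m\big(n-(9m-3)/2\big)>0$. ∎

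### B. Proof of Theorem 2

We use three lemmas, proved in Appendix B under Assumptions 1–3. Vector fields are tangent to the affine hull of $\Theta$. The derivative $\partial_v$ is taken in $\theta$, with the observations and the planner's random seed held fixed.

**Lemma 5 (van Trees inequality).** Let $\theta$ have density $\chi^2$, where $\chi$ is smooth and compactly supported in the interior of $\Theta$. Let $v$ be a smooth vector field, and fix a policy of finite regret. Let $f$ depend on $\theta$, the seed and $Z_1,\dots,Z_k$. Suppose that $f$ is smooth in $\theta$ and that $f^2$ and $\partial_vf$ are integrable. Then
$$(\mathbb E\,\partial_vf)^2\le\mathbb Ef^2\Big(J+\sigma^{-2}\sum_{h=1}^k\mathbb E\|KF_h(v;U_h)\|_G^2\Big),\tag{11}$$
where $J<\infty$ depends only on $\chi$ and $v$.

**Lemma 6.** Consider the welfare cost. Let $v$ be a smooth vector field near an interior point $\theta_0$, with $F_h(v(\theta);U_h^*(\theta))=0$ for all $h$ and all $\theta$ near $\theta_0$. Put $g_h=F_h(v^+;U_h^*)$. Let $\beta>0$ be at least $\|G^{1/2}KM(v)W^{-1/2}\|$ at $\theta_0$. Then
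$$\mathcal M(H)\ge\frac\sigma\beta\Big(\sum_{h=1}^H\|g_h\|_{W^{-1}}^2\Big)^{1/2}-o(\sqrt H),$$
with the sum evaluated at $\theta_0$.

**Lemma 7.** In Algorithm 1, let $\Delta_j=\hat\theta_j-\theta$.

(a) We have $\mathbb E\|\Delta_{j+1}\|^2\le C/N_j$. In each coordinating season of epoch $j$, the regret and the squared net payment are at most $C\|\Delta_j\|^2$.

(b) Let the initial state be fixed, and put $\varepsilon_j=\|F(\Delta_j;U^*)\|$. Suppose that the cost is prescribed, or that
$$\|F((\vartheta-\theta)^+;U^*(\theta))\|\le C\|F(\vartheta-\theta;U^*(\theta))\|\quad\text{for all }\theta,\vartheta\in\Theta.\tag{12}$$
There is an integer $N_0$ such that $\mathbb E\varepsilon_j^2\le C2^{-j}$ whenever all $N_j\ge N_0$. In each coordinating season of epoch $j$, the regret and the squared net payment are at most $C\varepsilon_j^2$.

*Proof of Theorem 2.* Apply Lemma 6 with $v=\theta^+$. Since $M(v)=W$, Lemma 2 gives (5).

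To obtain the order $\sqrt H$, take two interior points that differ only in $q_1$, by a vector $d\ne0$. They share $K$, $W$ and $\bar R$. In every season their optima differ by $W^{-1}\Gamma^\top(\mathbf 1_T\otimes d)$, which is nonzero by Lemma 1. So for each $H$, the sum in (5) is at least $cH$ at one of the two points.

For the upper bound, regret and payments are bounded in each probing season. By Lemma 7(a), epoch $j\ge2$ has expected regret at most
$$C(N_j+2^j/N_{j-1})=O(2^{j/2}).$$
At most $\log_2H+1$ epochs begin by season $H$, so the total is $O(\sqrt H)$. The expected sum of squared net payments obeys the same bound. The Cauchy–Schwarz inequality then gives $\mathbb E|\mathcal B(H)|=O(H^{-1/4})$. ∎

### C. Proof of Theorem 3

By Assumption 4, each $\mathcal T_i$ has constant rank on $\Theta$. Its pseudoinverse $\mathcal T_i^\dagger$ and the orthogonal projector $\Pi_i$ onto $\mathcal N_i$ are therefore smooth in $\theta$.

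*Step 1: The optimum is not revealing.* At an interior point, choose $i,l$ and $w\in\mathcal N_i\setminus\mathcal N_l$. Let $v(\theta)$ have the entry $(0,\Pi_i(\theta)w)$ for agent $i$, and zero for the other agents. By (3), $F(v;U^*)=0$ everywhere, while $F(v^+;U^*)\ne0$ at the chosen point. Lemma 6 gives $\mathcal M(H)\ge c\sqrt H$ for large $H$. The upper bound of Section VI-B applies unchanged.

*Step 2: The optimum is revealing.* Equal kernels give $\mathcal T_i=\mathcal T_i\mathcal T_j^\dagger\mathcal T_j$ for all $i,j$. Then (3) and compactness give (12). With $N_j=N_0$, Lemma 7(b) bounds the expected regret and the expected sum of squared net payments in each epoch by a constant. Hence $\mathrm{Reg}(H)=O(\log H)$ and $\mathbb E|\mathcal B(H)|\to0$.

*Step 3: The logarithmic lower bound.* Let $v$ be the constant direction that changes $q_1$ by $d\ne0$ and $q_2$ by $-d$. Then $v^+=0$ and $M(v)=0$. Also $F(v;U)$ is a constant vector $w$, which is nonzero by Lemma 1. By (1) and (2), $\partial_ve_h=-Kw$.

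The function $f=w^\top M(\theta)e_h$ depends on only the first $h-1$ observations, and $\partial_vf=-\|w\|^2$. Lemma 5, with a fixed prior, gives $\mathbb E\|e_h\|_W^2\ge c/h$. Summing over $h$ gives $\mathcal M(H)\ge c\log H$.

The formula in terms of $L,n,m$ now follows from Theorem 1(ii). ∎

### D. Proof of Theorem 4

For a prescribed cost, $U_h^*$ does not depend on $\theta$. Suppose a constant direction $v\ne0$ satisfies $F_h(v;U_h^*)=0$ for all $h$. Then $F_h(v;U_h)=M(v)e_h$. Lemma 5 with $f=\langle v,\hat\theta-\theta\rangle$ yields
$$\|v\|^2\le\mathrm{Err}(H)\big(J+C\,\mathrm{Reg}(H)\big),$$
which is (6). In (i), take $v=\theta^s$. In (ii), when $n>\min\{Lm,4m-1\}$, place a nonzero element of $\mathcal N_1$ in the entry of agent 1.

If $n\le\min\{Lm,4m-1\}$, all blind spaces vanish, so $\|\Delta_j\|\le C\varepsilon_j$. Take $N_j=N_0$ and report the current estimate. The epoch $j$ containing season $H$ has $2^j\asymp H$, so Lemma 7(b) proves the rest of (ii).

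For (iii), take $N_j=N_0\lceil2^{\alpha j}\rceil$. Lemma 7(a) bounds the error. By Lemma 7(b), epoch $j$ has expected regret $O(N_j)$. ∎

## VII. Example

Consider a transboundary pollution game in which $L$ countries each choose one abatement level ($m=1$) and share $n$ pollution stocks. The range (4) is then empty. Under Assumptions 1–4, the minimax welfare regret has the following orders.

| Planner's information | $L=2$ | $L\ge3,\ n\le3$ | $L\ge3,\ n\ge4$ |
|---|---|---|---|
| All costs private | $\sqrt H$ | $\sqrt H$ | $\sqrt H$ |
| Abatement costs known | $\log H$ | $\log H$ | $\sqrt H$ |

Auditing abatement costs thus changes the order of the regret in a bilateral problem with any number of stocks. It leaves the order unchanged once three countries share four stocks.

## VIII. Concluding Remarks

Socially optimal play conceals part of the agents' preferences. In the model studied here, the concealed part forces square-root welfare regret when all costs are private. With known effort costs and the conditions of Assumption 4, it does so exactly when the agents' blind spaces differ.

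We have not decided which of the two orders holds in the range (4). The dimension count suggests $\log H$, but we have no proof. Another open question is how the threshold moves when the seasons use several initial states.

## References

[1] L. Zhang, Y. Li, G. Vasileiou, L. Xie, and S. Zhang, "Adaptive incentive design for linear-quadratic dynamic games: No-regret social coordination," arXiv:2610.13448, 2026.

[2] L. J. Ratliff and T. Fiez, "Adaptive incentive design," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[3] G. Vasileiou, L. Zhang, and S. Zhang, "A no-regret framework for adaptive incentive design," arXiv:2606.02529, 2026.

[4] P. Li, H. Wang, and B. Zhang, "A distributed online pricing strategy for demand response programs," arXiv:1702.05551, 2017.

[5] A. Güçlü, S. Bose, and T. Başar, "Learning under bounded manipulation for quadratic incentive design," arXiv:2611.26736, 2026.

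[6] Q. Cui, M. Fazel, and S. S. Du, "Learning optimal tax design in nonatomic congestion games," arXiv:2402.07437, 2024.

[7] T. L. Lai and H. Robbins, "Adaptive design and stochastic approximation," *Ann. Statist.*, vol. 7, 1979.

[8] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, 2012.

[9] N. B. Keskin and A. Zeevi, "Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies," *Oper. Res.*, vol. 62, 2014.

[10] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *Proc. ICML*, 2020.

[11] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Autom. Control*, vol. 70, 2025.

[12] A. Cassel, A. Cohen, and T. Koren, "Logarithmic regret for learning linear quadratic regulators efficiently," *Proc. ICML*, 2020.

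[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[14] H. Zhang, J. Umenberger, and X. Hu, "Inverse optimal control for discrete-time finite-horizon linear quadratic regulators," *Automatica*, vol. 110, 2019.

[15] Z. Jin, J. Li, and D. Fridovich-Keil, "Characterizing identifiability and generalization for inverse receding-horizon linear-quadratic regulator problems," arXiv:2609.14053, 2026.

[16] T. L. Molloy, J. J. Ford, and T. Perez, "Finite-horizon inverse optimal control for discrete-time nonlinear systems," *Automatica*, vol. 87, 2018.

## Appendix A

***Proof of Lemma 1.*** Suppose $\Delta=(R_i,Q_i,q_i)_i$ has $M(\Delta)=0$ and $\eta(\Delta)=0$. The $i$th diagonal block of $M(\Delta)$ is
$$I_T\otimes R_i+\Gamma_i^\top(I_T\otimes Q_i)\Gamma_i .$$
The last block column of $\Gamma_i$ is zero, so $R_i=0$.

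In the second term, block $(s,t)$ minus block $(s+1,t+1)$ equals $(A^{T-2-s}B_i)^\top Q_iA^{T-2-t}B_i$ for $0\le s,t\le T-2$. Controllability gives $Q_i=0$.

Then $\Gamma_i^\top(\mathbf 1_T\otimes q_i)=0$. Differences of consecutive blocks give $(A^kB_i)^\top q_i=0$ for $0\le k\le T-2$, so $q_i=0$. The linear map $\Delta\mapsto(M(\Delta),\eta(\Delta))$ is thus injective for every initial state. Compactness gives the uniform bound. ∎

***Proof of Lemma 3.*** The optimal trajectory is characterized by
$$x(t+1)=Ax(t)-S\lambda(t+1),\qquad\lambda(t)=Qx(t)-q+A^\top\lambda(t+1),\qquad\lambda(T)=0.$$
Given $(D,d)$, define $\mu(T)=0$ and $\mu(t)=Dx(t)-d+A^\top\mu(t+1)$. Block $t$ of $\mathcal T_i(D,d)$ is $B_i^\top\mu(t+1)$.

For $0\le k\le T-2$, let $x_k=x(T-1-k)-x(T-k)$, and define $\lambda_k$ and $\mu_k$ in the same way. The constant terms cancel, leaving
$$x_k=Ax_{k+1}-S\lambda_k,\qquad\lambda_{k+1}=Qx_{k+1}+A^\top\lambda_k,\qquad\mu_{k+1}=Dx_{k+1}+A^\top\mu_k.\tag{13}$$
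Since $A$ is invertible, (13) is a linear recursion of dimension $3n$. Extend it to all $k\ge0$.

As $\mu_0=Dx(T-1)-d$, we may use $(D,\mu_0)$ as coordinates in place of $(D,d)$. Membership in $\mathcal N_i$ means $B_i^\top\mu_k=0$ for $0\le k\le T-2$. Because $T-1\ge3n$, the Cayley–Hamilton theorem extends this condition to all $k$.

*The vectors $z_k=(x_k,\lambda_k)$ generically span $\mathbb R^{2n}$.* Their determinant $\det[z_0,\dots,z_{2n-1}]$ is rational in the data, so one example suffices. Take $A$ diagonal with distinct entries in $(0,1)$. At $Q=0$, the map $z_k\mapsto z_{k+1}$ is block triangular with diagonal blocks $A^{-1}$ and $A^\top$. For small $Q\succ0$ it therefore has distinct eigenvalues, and hence a cyclic vector. Now
$$z_0=\big((I-A)x(T-1),\ Qx(T-1)-q\big).$$
Choose $x(T-1)$ and $q$ to make $z_0$ cyclic. Solving the optimality equations backward supplies the corresponding $\xi$.

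*From $\mathcal N_i$ to $\mathcal Y_i$.* Let $(D,d)\in\mathcal N_i$, and let $\mathcal V$ be the span of the vectors $(z_k,\mu_k)$. It is invariant under (13), and $B_i^\top\mu=0$ on it. If $(0,\mu)\in\mathcal V$, then $(0,(A^\top)^k\mu)\in\mathcal V$ for every $k$, and controllability forces $\mu=0$.

Hence $\mathcal V$ is the graph of a linear map $Y=[Y_1,Y_2]$ on $\mathbb R^{2n}$, and $Y$ satisfies (9). Invariance of this graph says that, for all $x$ and $\lambda$,
$$Y_1x+Y_2(Qx+A^\top\lambda)=Dx+A^\top\big(Y_1(Ax-S\lambda)+Y_2\lambda\big).$$
Comparing coefficients gives (7) and (8).

*The converse.* Send a solution $Y$ of (7)–(8) to the pair $(D,\mu_0)$, with $D$ from (7) and $\mu_0=Yz_0$. The last display gives $\mu_k=Yz_k$ for all $k$. Since the $z_k$ span $\mathbb R^{2n}$, this map is injective. Under (9), its value lies in $\mathcal N_i$. ∎

***Proof of Lemma 4.*** If a homogeneous linear system depends rationally on parameters, its generic nullity is at most its nullity at any real or complex point where it is defined. This holds because a minor that is nonzero at one point is generically nonzero. We apply this fact at special points.

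If $m\ge n$, then (9) generically forces $Y_1=Y_2=0$. So assume $m<n$. By symmetry, it suffices to treat agent 1 in (b) and (c).

*Part (a).* Take $Q=0$, $R_i=I$ and generic $A,B$. No two eigenvalues of $A$ have product one. By (7), the matrix $\Omega=Y_1-Y_1^\top$ satisfies $\Omega=A^\top\Omega A$, so $Y_1$ is symmetric.

If (9) holds for all $i$, then $Y_1B=0$, and (8) says that $Y_2$ commutes with $A^\top$. Thus $B_1^\top(A^\top)^kY_2=0$ for all $k$, and $Y_2=0$. The generic dimension of the intersection is therefore at most $\binom{n-r+1}2$, which proves (a).

*Part (b).* At the same kind of point, $Y_1$ is again symmetric. For $(Y_1,Y_2)\in\mathcal Y_1$, put $V=Y_1B_2$. Since $Y_1B_1=0$,
$$A^\top VB_2^\top=A^\top Y_2-Y_2A^\top,\qquad B_1^\top V=0,\qquad B_1^\top Y_2=0.\tag{14}$$
It suffices to show that (14), as a system in $(V,Y_2)$, has only the zero solution for one triple $(A,B_1,B_2)$. The same then holds for generic triples, which gives $\mathcal Y_1=\mathcal Y_0$ at $Q=0$ and hence generically.

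Take $A=\operatorname{diag}(a_p)$ with distinct nonzero entries. Split $\{1,\dots,n\}$ into classes $I_1,\dots,I_m$ whose sizes differ by at most one. Let $B_1=B_2$ have the indicator vectors of these classes as columns. For $p'\in I_l$, the first equation of (14) reads
$$a_pV_{pl}=(a_p-a_{p'})(Y_2)_{pp'}.$$
Taking $p'=p$ gives $V_{pl}=0$ for $p\in I_l$. For $j\ne l$, consider
$$\psi(z)=\sum_{p\in I_j}\frac{a_pV_{pl}}{a_p-z}.$$
The condition $B_1^\top Y_2=0$ gives $\psi(a_{p'})=0$ for all $p'\in I_l$, and $B_1^\top V=0$ gives $\psi(0)=0$. The numerator of $\psi$ has degree at most $|I_j|-1\le|I_l|$, yet it has $|I_l|+1$ roots. So $\psi=0$, and therefore $V=0$. Then $Y_2$ is diagonal, and $B_1^\top Y_2=0$ gives $Y_2=0$.

*Part (c), Step 1: Reduction to one complex example.* Regard $A,S,Q,B_1$ as independent variables in (7)–(9), with $S$ and $Q$ symmetric. Suppose the system has only the zero solution at one complex point. Then the same holds at some real point with $S\succ0$ and $\operatorname{rank}B_1=m$.

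Condition (9) depends only on the range of $B_1$. Choose an orthogonal matrix $O$ whose first $m$ columns span the range of $S^{-1/2}B_1$. Since $Lm\ge n$, the data $B=[S^{1/2}O,\ 0]$ and $R_i=I$ realize this $S$ and this range. So one complex example proves (c).

*Step 2: The example.* Let $\nu=4m-1\ge n$, and let $\zeta$ be a primitive $\nu$th root of unity. For $1\le p\le n$, put $s_p=\zeta^{2mp}/2$, so that $s_p^2=\zeta^p/4$. Take $S=I$, and take $A$ and $Q$ diagonal, with
$$A_{pp}=a_p=\frac{1+s_p}{1-s_p},\qquad Q_{pp}=a_p\Big(\frac4{1-2s_p^2}-\frac4{1-s_p^2}\Big).$$
Index the columns of $B_1$ by $0\le j<m$, and set $(B_1)_{pj}=\zeta^{2jp}/(1-s_p)$.

Equation (8) gives $Y_1=Y_2-A^{-1}Y_2A$. Substituting into (7),
$$D_{pp'}=a_{p'}(Y_2)_{pp'}\big(a_{p'}+a_{p'}^{-1}+Q_{p'p'}/a_{p'}-a_p-a_p^{-1}\big).$$
Since $a_p+a_p^{-1}+2=4/(1-s_p^2)$, this becomes
$$D_{pp'}=(2\zeta^{p'}-\zeta^p)\,\Xi_{pp'},\qquad\text{where }\ \Xi_{pp'}=\frac{a_{p'}(Y_2)_{pp'}}{(1-s_p^2)(1-2s_{p'}^2)}.\tag{15}$$
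Condition (9) gives $B_1^\top Y_2=B_1^\top A^{-1}Y_2=0$, that is,
$$\sum_p\zeta^{2jp}(1\pm s_p)\,\Xi_{pp'}=0\qquad(0\le j<m).\tag{16}$$

*Step 3: Fourier transform.* For $k,l$ modulo $\nu$, put $\hat\Xi(k,l)=\sum_{p,p'}\Xi_{pp'}\zeta^{kp+lp'}$, and define $\hat D$ likewise. This transform is injective because $n\le\nu$. Adding and subtracting the equations in (16) gives
$$\hat\Xi(k,\cdot)=0\qquad\text{for }k=0,2,\dots,4m-2.$$

Fix $\tau$, and set $z(k)=\hat\Xi(k,\tau+1-k)$ and $g(k)=\hat D(k,\tau-k)$. By (15), $g(k)=2z(k)-z(k+1)$. Hence
$$g(2j)=-z(2j+1),\quad g(2j+1)=2z(2j+1)\quad(0\le j\le2m-2),\qquad g(\nu-1)=0.\tag{17}$$
The symmetry of $D$ gives $g(k)=g(\tau-k)$.

*Step 4: Reflection.* Suppose $g\ne0$, and consider its maximal runs of consecutive nonzero values on the cycle $\mathbb Z_\nu$. By (17), no run fills the cycle, and each run is a concatenation of pairs of the form $(w,-2w)$.

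The reflection $k\mapsto\tau-k$ maps runs to runs and reverses their order. A run that begins with $(w,-2w)$ is mapped to one that ends with $(-2w,w)$. This last pair must also have the stated form, so $w=4w$, contradicting $w\ne0$.

Thus $g=0$, and $z=0$ by (17). Since $\tau$ was arbitrary, $\Xi=0$, and so $Y_2=Y_1=0$. ∎

## Appendix B

***Proof of Lemma 5.*** We repeat the argument of [13] for adaptively chosen incentives. Let $p_\theta$ be the density of $Z_1,\dots,Z_k$ given the seed. Differentiating (1) gives $\partial_vU_h=-KF_h(v;U_h)$. Define
$$\mathsf S=\frac{\operatorname{div}(\chi^2p_\theta v)}{\chi^2p_\theta}=\frac{\operatorname{div}(\chi^2v)}{\chi^2}+\sigma^{-2}\sum_{h=1}^k\epsilon_h^\top\begin{bmatrix}\Gamma\\ I\end{bmatrix}\partial_vU_h .$$
Given $\theta$, the terms of the sum are martingale differences. They are square integrable because the regret is finite. Hence $\mathbb E\mathsf S^2$ equals the bracket in (11), with
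$$J=\int(2\partial_v\chi+\chi\operatorname{div}v)^2\,d\theta .$$
Integration by parts in $\theta$, followed by Fubini's theorem, gives $\mathbb E[f\mathsf S]=-\mathbb E\,\partial_vf$. The Cauchy–Schwarz inequality completes the proof. ∎

***Proof of Lemma 6.*** Write $\Sigma_H=\sum_{h\le H}\|g_h\|^2_{W^{-1}}$ at $\theta_0$, and note that $\Sigma_H=O(H)$. Suppose the claim fails. Then along a subsequence there are policies with regrets $\rho_H$ such that
$$\Sigma_H/H\to s,\qquad\rho_H/\sqrt H\to\ell<\sigma\sqrt s/\beta .$$

Take a prior supported within a small distance $\delta$ of $\theta_0$. The functions $g_h$ and their derivatives are bounded uniformly in $h$, so the constants $C$ below do not depend on $\delta$.

The hypothesis gives $F_h(v;U_h)=M(v)e_h$. Differentiating (2) gives $\partial_vU_h^*=-W^{-1}g_h$. Therefore
$$\partial_ve_h=W^{-1}g_h-KM(v)e_h .$$
For $f=\sum_{h\le H}g_h^\top e_h$, it follows that
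$$\partial_vf=\sum_{h\le H}\|g_h\|_{W^{-1}}^2+\sum_{h\le H}\big(\partial_vg_h-M(v)^\top K^\top g_h\big)^\top e_h .$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\,\partial_vf\ge\Sigma_H-C\delta H-C\sqrt{H\rho_H},\qquad\mathbb Ef^2\le(\Sigma_H+C\delta H)\rho_H .$$
The bracket in (11) is at most $J+\sigma^{-2}(\beta+C\delta)^2\rho_H$, where $J$ does not depend on $H$.

Take square roots in (11), divide by $H$, and pass to the limit. This gives
$$s-C\delta\le\sqrt{s+C\delta}\,(\beta+C\delta)\,\ell/\sigma .$$
Letting $\delta\to0$ yields $\ell\ge\sigma\sqrt s/\beta$, a contradiction. ∎

***Proof of Lemma 7.*** *Part (a).* At the true parameter, each norm in $a_j$ and $b_j$ is the norm of an average of independent centered variables with bounded second moments. Hence
$$\kappa_j=N_j^{1/2}a_j(\theta)+2^{j/2}b_j(\theta)$$
satisfies $\mathbb E\kappa_j^2\le C$. It depends only on the probes and noise of epoch $j$, so it is independent of $\hat\theta_j$. By step 3 of the algorithm, both $\vartheta=\theta$ and $\vartheta=\hat\theta_{j+1}$ satisfy
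$$a_j(\vartheta)\le\kappa_jN_j^{-1/2},\qquad b_j(\vartheta)\le\kappa_j2^{-j/2}.\tag{18}$$

Let $\bar\eta$ be the average of $\eta_h$ over the probing seasons. It equals $\eta$ at the average initial state. By (18), the values of $K$ and of $K\bar\eta$ at the two parameters differ by at most $2\kappa_jN_j^{-1/2}$. Since $M=K^{-1}$ and $K\bar\eta$ are bounded on $\Theta$, the same holds up to a constant for $M$ and for $\bar\eta=M\cdot K\bar\eta$. Lemma 1 gives
$$\|\Delta_{j+1}\|\le C\kappa_jN_j^{-1/2}.\tag{19}$$

In a coordinating season, put $d_h=U_h^*(\hat\theta_j)-U_h^*(\theta)$. For a prescribed cost, $d_h=0$. For the welfare cost, (2) gives
$$W(\hat\theta_j)d_h=-F_h(\Delta_j^+;U_h^*).\tag{20}$$
In both cases, (1) gives
$$M(\theta)e_h=F_h(\Delta_j;U_h^*)+M(\hat\theta_j)d_h.\tag{21}$$
So $\|e_h\|+\|d_h\|\le C\|\Delta_j\|$. The net payment is $-2y_h^\top(e_h-d_h)$, and $y_h$ is bounded. This proves (a).

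*Part (b).* Under the hypothesis, the same identities give $\|e_h\|+\|d_h\|\le C\varepsilon_j$. This is the stated bound for each season.

The incentive $y$ and the response $U$ are constant over the coordinating seasons of epoch $j$. With $\vartheta=\hat\theta_{j+1}$,
$$F(\Delta_{j+1};U)=F(\vartheta;U)-y=M(\vartheta)\big[U-K(\vartheta)(y-\eta(\vartheta))\big].$$
The bracket has norm at most $b_j(\theta)+b_j(\vartheta)$. Moreover,
$$F(\Delta_{j+1};U^*)=F(\Delta_{j+1};U)-M(\Delta_{j+1})(U-U^*).$$
By (18) and (19),
$$\varepsilon_{j+1}\le C\kappa_j\big(2^{-j/2}+N_j^{-1/2}\varepsilon_j\big).$$
Square this inequality, and use the independence of $\kappa_j$ and $\varepsilon_j$. For $N_0$ large enough,
$$\mathbb E\varepsilon_{j+1}^2\le C2^{-j}+\tfrac14\,\mathbb E\varepsilon_j^2 .$$
Induction gives $\mathbb E\varepsilon_j^2=O(2^{-j})$. ∎
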